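\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Zn}{\mathcal{Z}}
\newcommand{\In}[1]{\E_{in}(#1)}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}

\begin{document}

\title{Unicast Routing Against Eavesdropping Nodes:\\
A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit secret communication from one source to one terminal in a directed
network with unit-capacity edges, when a passive adversary observes up to $z$
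internal nodes. The source may code arbitrarily, while the other nodes only
forward or replicate packets according to a schedule fixed in advance. Che,
Chen, Ho, Jaggi and Langberg characterized the best rate of such schemes by a
linear program (LP) over paths. We give a short, self-contained proof for every
$z$. The converse reads a feasible point of the LP directly off the scheme: a
single chain-rule inequality, used earlier by Cheng, Yeung and Shum for
parallel channels, verifies both the capacity and the secrecy constraints. This
removes the pruning of replicas, the block extension and the Slepian--Wolf
coding from the original argument. Che \emph{et al.} also restrict their LP to
maximum flows, and state their result in that form. We prove that the
restriction is harmless for $z=1$, and show by an example that for every
$z\ge2$ it must in general be dropped.
\end{abstract}

\section{Introduction}

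In the wiretap network of Cai and Yeung~\cite{cai}, a message must be hidden
from an adversary who listens to an unknown set of links. Che \emph{et
al.}~\cite{che} studied the unicast problem in which the adversary listens to
at most $z$ nodes, and only the source may code. Their main result is that the
secrecy capacity of these routing schemes is the value of a linear program,
LP1, which maximizes the total flow minus the largest flow that $z$ nodes can
intercept. This result is our subject. We do not treat the extensions to
jamming in~\cite{che}.

Most of the work lies in the converse. The proof in~\cite{che}, the only one
for general $z$ that we know of, transforms an arbitrary scheme until it
resembles a flow. It deletes replicated packets, repeats the scheme over many
generations, and applies the Slepian--Wolf theorem~\cite{sw} to make the
contents of different paths nearly independent. A chain of information
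inequalities then bounds the rate of the transformed scheme. A second argument
in~\cite{che}, based on node-cuts, is limited to $z=1$.

In this paper the scheme is left as it is. We trace each packet received by the
terminal back to the source, put the paths in any order, and let the flow on a
path be the entropy of its packets given those of the earlier paths. The flow
on a set of paths is then at most the entropy of their packets. For the paths
through an edge this gives the capacity constraint, and for the paths through
$z$ nodes it gives the secrecy constraint. Fano's inequality finishes the
proof.

The closest earlier work is by Cheng, Yeung and Shum~\cite{cys}, who treat
parallel channels with individual capacities and arbitrary wiretap sets. The
choice of conditional entropies as rates, inequality~\eqref{eq:key} below, and
its use for wiretap sets all appear there. The same vector is Edmonds' greedy
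vertex of a polymatroid~\cite{edmonds}. The authors of~\cite{cys} also note
that the paths of a routing network can be viewed as parallel channels, and
Cheng and Tan~\cite{ct} use this view in a three-node network without capacity
constraints. What we add is that the same inequality also handles capacities
\emph{shared} among paths, and that tracing backwards makes replication
irrelevant. Our achievability proof uses the Vandermonde code of~\cite{che},
written as polynomial secret sharing~\cite{shamir,ms}; we claim no novelty for
it.

One statement in~\cite{che} needs a correction. Lemma~1 there asserts that LP1
always has an optimal solution that is a maximum flow. The theorems
of~\cite{che} are accordingly phrased in terms of the restricted program
LP1$'$, although the converse is argued for LP1. We prove that lemma for $z=1$.
For every $z\ge2$ we show that it is false, and that the LP1$'$ scheme can be
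suboptimal. The characterization by LP1 holds in all cases. There is a
precedent for both findings in the maximum robust flow problem, the analogue of
LP1 for failing edges. With one failure a maximum flow can be chosen
optimal~\cite{acn}, whereas the reduction of Disser and Matuschke~\cite{dm}
contains instances with many failures whose optimal flows are not maximum.

\subsection{Notational Conventions}

We write sets in calligraphic type and random variables in bold capitals.
Logarithms and entropies are to base $2$. All paths are simple.

\section{Model}

\subsection{Network Model}

The network is a finite directed graph $(\V,\E)$ with a source $s$ and a
terminal $t$. Cycles and parallel edges are permitted. Nodes other than $s$ and
$t$ are \emph{internal}, and $C$ is the size of a minimum $s$--$t$ edge cut. A
\emph{packet} is an element of $\mathbb{F}_q^n$, and so holds $b=n\log q$ bits.
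A scheme runs for $T$ time slots, in each of which an edge carries at most one
packet. For $\A\subseteq\E$, let $\X(\A)$ be the tuple of all packets sent on
the edges in $\A$. In particular $H(\X(\{e\}))\le bT$ for each edge $e$.

\subsection{Source Encoding and Routing}

The message $\M$ is uniform on a finite set $\Mset$. The source computes its
packets from $\M$ and private randomness in any way, linear or not.

In a \emph{routing scheme}, each packet sent by any other node is a copy of a
packet that this node has already received, possibly earlier in the same slot.
A packet may be copied many times, or dropped. The schedule, which says which
slots are used and what is copied into them, is part of the code and does not
depend on the contents of the packets.

\subsection{Adversarial Model and Terminal Decoding}

Fix an integer $z\ge1$. A set $\Zn$ of at most $z$ internal nodes, possibly
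empty, is called \emph{admissible}. The adversary knows the code, picks an
admissible $\Zn$, and observes the packets on the set $\In{\Zn}$ of edges with
head in $\Zn$. The terminal forms an estimate $\widehat{\M}$ from the packets
it receives. An \emph{$(\epsilon,\Delta)$-scheme} is a routing scheme with the
following properties.
\begin{enumerate}
\item \textbf{Decodability:} $\Pr(\widehat{\M}\ne\M)\le\epsilon$.
\item \textbf{Secrecy:} $I(\M;\X(\In{\Zn}))\le\Delta$ for every admissible
$\Zn$.
\end{enumerate}

\subsection{Code Parameters}

The \emph{rate} of a scheme is $R=\log|\Mset|/(bT)$ packets per slot. A number
is an \emph{achievable} rate if it is at most the limiting rate of a sequence
of $(\epsilon,\Delta)$-schemes with $bT\to\infty$, $\epsilon\to0$ and
$\Delta/(bT)\to0$. The \emph{routing capacity} is the supremum of the
achievable rates.\footnote{In~\cite{che} the code may also be drawn at random,
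with the probabilities of decoding error and of leakage above $\Delta$ summing
to less than $\epsilon$. Conditioning on the absence of such leakage shows that
some realization is an $(\epsilon/(1-\epsilon),\Delta)$-scheme, so our converse
covers random codes too.}

\section{Preliminaries}

\subsection{Routing Linear Program}

Let $\Pset$ denote the set of $s$--$t$ paths. The program of~\cite{che} has a
variable $F(p)\ge0$ for each $p\in\Pset$, and one more variable $\lambda\ge0$.

\smallskip
\noindent\textbf{Linear Program 1 (LP1)}
\begin{align}
\max\quad & \sum_{p\in\Pset}F(p)-\lambda \nonumber\\
\text{s.t.}\quad & \sum_{p\ni e}F(p)\le1
   && \text{for all } e\in\E, \label{eq:edge}\\
 & \sum_{p\text{ meets }\Zn}F(p)\le\lambda
   && \text{for all admissible }\Zn. \label{eq:node}
\end{align}
We write $F^*(z)$ for its optimal value. The program is feasible, is bounded
above by $C$, and has integer coefficients, so it has a rational optimal
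solution.

\subsection{Restriction to Maximum Flows}

The program \textbf{LP1$'$} is LP1 with the extra constraint $\sum_pF(p)=C$.
Its optimal value is $C-\lambda(z)$, where $\lambda(z)$ is the least value of
$\lambda$ feasible in LP1$'$. Clearly
\begin{equation}\label{eq:restrict}
C-\lambda(z)\le F^*(z).
\end{equation}
The next lemma serves only to translate between the two programs. It is not
used in the proofs of Theorems~\ref{thm:ach} and~\ref{thm:conv}.

\begin{lemma}\label{lem:one}
In every network, $F^*(1)=C-\lambda(1)$.
\end{lemma}

\begin{proof}
We use two textbook facts~\cite{ff}. With integer capacities, an integer flow
of value below the min-cut can be raised by one unit along a simple augmenting
path. Also, every flow decomposes into $s$--$t$ paths and cycles.

Take a rational optimum $(F,\lambda)$ of LP1 with $z=1$, and multiply it by a
common denominator $\tau$. This gives an integer flow for edge capacities
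$\tau$, in which each internal node has inflow at most $\tau\lambda$. After
$d=\tau(C-\sum_pF(p))$ unit augmentations the flow has value $\tau C$. An
augmenting path enters each node at most once, so each internal node now has
inflow at most $\tau\lambda+d$. Decompose this flow, discard the cycles, and
divide by $\tau$. Together with $\lambda+d/\tau$, the result is feasible for
LP1$'$, with objective value
$C-\lambda-d/\tau=\sum_pF(p)-\lambda=F^*(1)$. Now apply~\eqref{eq:restrict}.
\end{proof}

\section{Main Results}

The first two theorems hold for every network and every $z$. Together they say
that \emph{the routing capacity is $F^*(z)$}.

\begin{theorem}\label{thm:ach}
The rate $F^*(z)$ is achievable by routing schemes with $\epsilon=\Delta=0$ and
no replication.
\end{theorem}

\begin{theorem}\label{thm:conv}
The rate $R$ of every $(\epsilon,\Delta)$-scheme, with or without replication,
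satisfies
\[
(1-\epsilon)R\le F^*(z)+\frac{1+\Delta}{bT}.
\]
Hence no rate above $F^*(z)$ is achievable by routing.
\end{theorem}

By~\eqref{eq:restrict} the rate $C-\lambda(z)$ is always achievable, which is
Theorem~1 of~\cite{che}. That rate is optimal, as Theorem~2 of~\cite{che}
asserts, exactly when equality holds in~\eqref{eq:restrict}. By
Lemma~\ref{lem:one} this is always so for $z=1$. For larger $z$ it can fail by
an arbitrarily large amount.

\begin{theorem}\label{thm:gap}
For all integers $k>z\ge2$ there is an acyclic network with $C-\lambda(z)=0$
and $F^*(z)\ge k-z$.
\end{theorem}

\section{Proofs}

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We may assume $F^*(z)>0$. Take a rational optimum $(F,\lambda)$ of LP1 with
common denominator $\tau$. Put $N=\tau\sum_pF(p)$ and $L=\tau\lambda$, so that
$N-L=\tau F^*(z)$. Choose a prime power $q\ge N$ and distinct
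$\alpha_1,\dots,\alpha_N\in\mathbb{F}_q$. One generation works as follows.

\textbf{Source:} From the message packets $\M_L,\dots,\M_{N-1}$ and independent
uniform key packets $\K_0,\dots,\K_{L-1}$, form
\[
g(x)=\sum_{j=0}^{L-1}\K_jx^j+\sum_{j=L}^{N-1}\M_jx^j ,
\]
and send the $N$ packets $g(\alpha_1),\dots,g(\alpha_N)$.

\textbf{Intermediate Nodes:} Forward each packet along a single path, with
$\tau F(p)$ packets assigned to path $p$.

\textbf{Terminal:} Interpolate $g$ from its $N$ values, coordinate by
coordinate, and read off the message.

By~\eqref{eq:node}, an admissible set sees the values of $g$ at no more than
$L$ points. For a fixed message, interpolation shows that the key is in
bijection with the values of $g$ at any $L$ distinct points. The adversary's
view is therefore uniform whatever the message, and secrecy is perfect.

To obtain a causal schedule, pipeline $B$ generations with independent keys.
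Divide time into frames of $\tau$ slots, and let a packet of generation $i$
cross the $\ell$-th edge of its path in frame $i+\ell-1$. In each frame, edge
$e$ carries at most $\sum_{p\ni e}\tau F(p)\le\tau$ packets,
by~\eqref{eq:edge}. All packets arrive within $B+|\V|$ frames, which gives rate
$BF^*(z)/(B+|\V|)$. Let $B\to\infty$.
\end{proof}

\subsection{Outer Bound}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Step 1: Assign the received packets to paths.} Follow a packet received
by $t$ backwards, from copy to original, until reaching $s$. This traces an
$s$--$t$ walk, every edge of which carried the packet. Assign the packet to one
$s$--$t$ path contained in this walk. The assignment depends only on the
schedule.

Let $\Y_p$ be the tuple, possibly empty, of received packets assigned to $p$.
For $\Sset\subseteq\Pset$ write $\Y_\Sset=(\Y_p)_{p\in\Sset}$, so that
$\Y=\Y_\Pset$ is everything $t$ receives. By construction, \emph{if every path
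in $\Sset$ uses an edge of $\A$, then $\Y_\Sset$ is a function of $\X(\A)$.}

\textbf{Step 2: Read off a feasible point of LP1.} Order $\Pset$ arbitrarily,
and set
\[
F(p)=\frac{H\bigl(\Y_p\mid(\Y_{p'})_{p'<p}\bigr)}{bT},\qquad
\lambda=\frac{H(\Y\mid\M)+\Delta}{bT}.
\]
Dropping conditions cannot decrease entropy. So, by the chain rule, every
$\Sset\subseteq\Pset$ satisfies
\begin{align}
bT\sum_{p\in\Sset}F(p)
 &\le\sum_{p\in\Sset}H\bigl(\Y_p\mid(\Y_{p'})_{p'<p,\,p'\in\Sset}\bigr)
 \nonumber\\
 &=H(\Y_\Sset), \label{eq:key}
\end{align}
with equality when $\Sset=\Pset$.

If $\Sset$ is the set of paths through an edge $e$, then Step~1 gives
$H(\Y_\Sset)\le H(\X(\{e\}))\le bT$. Thus~\eqref{eq:edge} holds.

If $\Sset$ is the set of paths meeting an admissible $\Zn$, then by Step~1
$\Y_\Sset$ is a function of $\X(\In{\Zn})$. Secrecy gives
\begin{align*}
H(\Y_\Sset)&=H(\Y_\Sset\mid\M)+I(\M;\Y_\Sset)\\
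 &\le H(\Y\mid\M)+\Delta=bT\lambda .
\end{align*}
Thus~\eqref{eq:node} holds.

Hence $(F,\lambda)$ is feasible, and its objective value is at most $F^*(z)$:
\[
bT\,F^*(z)\ge H(\Y)-H(\Y\mid\M)-\Delta=I(\M;\Y)-\Delta .
\]
Fano's inequality, $H(\M\mid\Y)\le1+\epsilon\log|\Mset|$, gives
$I(\M;\Y)\ge(1-\epsilon)bTR-1$. Dividing by $bT$ completes the proof.
\end{proof}

\begin{remark}
The vector $(bT\,F(p))_{p\in\Pset}$ is a corner point of the Slepian--Wolf
region of $(\Y_p)_{p\in\Pset}$. The proof in~\cite{che} builds a code that
operates at a point of this region. An outer bound needs only the linear
inequalities~\eqref{eq:key} that the point satisfies, which is why the coding
theorem can be avoided.
\end{remark}

\section{Beyond Maximum Flows}

We close with the network in which an optimal scheme must leave part of the
min-cut unused.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The internal nodes are $u$, $v$, and $u_i,v_i$ for $1\le i\le k$. For each $i$
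there are edges
\[
s\to u_i\to v_i\to t,\qquad u_i\to u,\qquad v\to v_i .
\]
There are also $k$ parallel edges $s\to v$ and $k$ parallel edges $u\to t$.
(They may be subdivided if a simple graph is wanted.) Every $s$--$t$ path has
one of the forms
\[
(s,u_i,v_i,t),\qquad(s,u_i,u,t),\qquad(s,v,v_i,t).
\]
The last two forms supply $2k$ edge-disjoint paths. Exactly $2k$ edges leave
$s$ and exactly $2k$ enter $t$, so $C=2k$.

A flow of value $2k$ saturates all edges leaving $s$ and all edges entering
$t$. It therefore sends $k$ units through $v$ and $k$ units through $u$. No
path contains both nodes, so the admissible set $\{u,v\}$ intercepts all $2k$
units. Hence $\lambda(z)=2k=C$.

On the other hand, the $k$ paths $(s,u_i,v_i,t)$ have no internal node in
common. One unit on each of them, with $\lambda=z$, is feasible for LP1 and has
objective value $k-z$.
\end{proof}

\begin{remark}
The proof of Lemma~1 in~\cite{che} assumes that the total flow can be raised to
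$C$ while $\lambda$ grows by no more than the added flow. In the example, the
flow on the paths $(s,u_i,v_i,t)$ saturates an edge of every $s$--$t$ path, so
it can be increased only by rerouting. Adding the missing $k$ units raises
$\lambda$ by $2k-z>k$.
\end{remark}

\end{document}
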